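# How many eigenvalues of the Stetter-Möller matrix determine a generic dominated polynomial?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The critical values of a Minkowski-norm dominated polynomial $p=x_1^{2d}+\dots+x_n^{2d}+q$, with $\deg q<2d$, are the eigenvalues of a Stetter-Möller matrix $A_p$ of size $N=(2d-1)^n$. Up to translation, $p$ depends on only $M=\binom{n+2d-1}{n}-n$ parameters. This paper asks how many eigenvalues, given without eigenvectors or labels, determine $p$ among the dominated polynomials with the same $n$ and $d$. For all $n,d\ge2$ we prove that a generic $p$ is determined by the spectrum of $A_p$, up to translating the variables, permuting them and multiplying them by roots of unity. Over the complex numbers, $M$ eigenvalues do not suffice. For fixed $d$ and $n\to\infty$, any $(1+O(n^{-1/2}\log n))M$ of them do. The number required is therefore asymptotic to $n^{2d-1}/(2d-1)!$, although the matrix is exponentially large. In particular, the values of a generic real dominated polynomial at that many local minimizers determine its global minimum.

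*Key words:* global polynomial optimization, Stetter-Möller matrix method, inverse eigenvalue problem, critical values, Lyashko-Looijenga map

## 1 Introduction

Hanzon and Jibetean (2003) and Bleylevens et al. (2007) minimize polynomials of the form $p=\lambda(x_1^{2d}+\dots+x_n^{2d})+q$, with $\lambda>0$ and $\deg q<2d$, by the matrix method of Möller and Stetter (1995). In the second of these papers an iterative solver computes a few eigenvalues of a large matrix $A_p$. These are critical values of $p$, and the corresponding stationary points are read off from the eigenvectors.

For fixed $d$, the number of eigenvalues is exponential in $n$ and the number of coefficients is polynomial in $n$. The spectrum must therefore be highly redundant. We ask how much of it carries all the information. Do the eigenvalues determine $p$, and with it the stationary points? If a solver returns some eigenvalues, and we do not know which, how many are needed to fix all the others?

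Counting parameters gives a lower bound $M$ but does not give uniqueness. In one variable uniqueness fails even for the complete spectrum: a generic set of $2d-1$ critical values belongs to $(2d)^{2d-2}$ monic polynomials of degree $2d$ without a term $x^{2d-1}$. This is the degree of the Lyashko-Looijenga map, see Looijenga (1974) or Dougherty and McCammond (2024). In several variables this map has been studied mainly for simple and simple elliptic singularities, see Hertling and Roucairol (2018). There, as in one variable, there are as many parameters as critical values. We know of no published treatment of the questions above for dominated polynomials. An analogous question in complex dynamics is whether multipliers determine a generic polynomial map, see Huguin (2024).

Sections 2 and 3 contain the background and the precise problem. In Section 4 we prove that, for all $n,d\ge2$, the spectrum determines a generic dominated polynomial up to affine equivalence. In Section 5 we show that the number of eigenvalues needed is greater than $M$ and at most $\binom{n+4d-2}{n}$. In Section 6 we show that it is asymptotic to $M$ for fixed $d$ and $n\to\infty$. Section 7 treats real polynomials.

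Three ideas are borrowed. Recovering the stationary points from the variety of critical values is familiar from the theory of discriminants, see Wirthmüller (1980). Passing from equal generic measurements to equal tangent spaces is the starting point of Donagi (1983) in Hodge theory and of Connelly (2005) in rigidity theory. The use of symmetric monodromy follows Harris (1979).

## 2 Algebraic background

Throughout, $n\ge2$, $d\ge2$, $m=2d-1$ and $N=m^n$. Coefficients are complex unless stated otherwise, and $\Pi_k$ is the space of polynomials of total degree at most $k$. After rescaling the variables we may take $\lambda=1$. A *dominated polynomial* is then an element of $h+\Pi_m$, where
$$h=x_1^{2d}+\dots+x_n^{2d}.$$
A property is *generic* if it holds outside a proper algebraic subset.

Two dominated polynomials are *equivalent* if an invertible affine substitution carries one into the other. The linear part of such a substitution preserves $h$, and hence the zero set of its Hessian determinant. It therefore belongs to the finite group $G$ generated by the permutations of the variables and their multiplications by $2d$-th roots of unity.

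Each dominated polynomial has a unique translate in which no monomial $x_i^m$ occurs. These translates form the affine space $\mathcal P=h+W$, where $W$ is spanned by the other monomials in $\Pi_m$. Its dimension is
$$M=\binom{n+m}{n}-n .$$
The equivalence classes in $\mathcal P$ are the orbits of $G$.

Let $I_p$ be the ideal generated by $\partial_1p,\dots,\partial_np$. These generators form a Gröbner basis for any total degree ordering, with leading monomials $x_i^m$. The monomials $x^\alpha$ with $\alpha\in\{0,\dots,m-1\}^n$ are thus a basis of $\mathbb C[x]/I_p$. Those with $|\alpha|\le k$ are a basis of the image $V_k$ of $\Pi_k$. We write $N_k=\dim V_k$, so that $N_m=M$. Note that
$$\Pi_m=W\oplus\operatorname{span}(\partial_1p,\dots,\partial_np),\qquad W\cap I_p=0. \tag{1}$$

The matrix $A_p$ represents multiplication by $p$ in $\mathbb C[x]/I_p$. Its eigenvalues are the values $p(a)$ at the complex stationary points $a$, counted with their multiplicities $\mu(a)$, see Cox et al. (1998). If all stationary points are simple, we regard $V_k$ as a space of functions on them.

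Suppose that $p$ moves with velocity $w\in W$ and that a stationary point $a$ moves holomorphically with it, with velocity $\dot a$. Let $H(a)$ be the Hessian matrix of $p$ at $a$, and let $v=p(a)$. Then
$$\nabla w(a)+H(a)\dot a=0,\qquad \dot v=w(a). \tag{2}$$

We shall use sums $p=f(x_1)+\dots+f(x_n)$ in which $f'$ has simple roots. Their stationary points form a grid indexed by $\alpha\in\{0,\dots,m-1\}^n$. Let $S_0$ consist of the $M$ grid points with $|\alpha|\le m$. Interpolation by $W$ on $S_0$ is uniquely solvable, because its matrix in the Newton basis is triangular with nonzero diagonal.

**Example 1** The polynomials $f=x^4+3x^2+x+\frac32$ and $\tilde f=x^4+bx$, with $b^4=-27$, both have the roots of $z^3=729/256$ as critical values. Hence $\sum_if(x_i)$ and $\sum_i\tilde f(x_i)$ are inequivalent and have the same spectrum. The real polynomials $\sum_i(x_i^4+2x_i^2)$ and $\sum_i(x_i^4-2x_i^2)$ also have the same spectrum, while their global minima are $0$ and $-n$. Some genericity assumption is therefore necessary.

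## 3 Problem statement

We study two questions.

(i) Does the spectrum of $A_p$ determine a generic $p$ up to equivalence?

(ii) If so, how many of its elements are needed?

The second question is made precise as follows.

**Definition 3.1** *Let $\tau=\tau(n,d)$ be the least integer $t$ with the following property. For generic $p$, every dominated polynomial $\tilde p$ with the same $n$ and $d$, for which $A_p$ and $A_{\tilde p}$ have at least $t$ distinct eigenvalues in common, is equivalent to $p$.*

No genericity is assumed of $\tilde p$, and the common eigenvalues may be any part of the spectrum.

## 4 The complete spectrum

Knowing the spectrum is the same as knowing the value of the polynomial map
$$\Phi:\mathcal P\to\mathbb C^N,\qquad \Phi(p)=(\operatorname{tr}A_p,\operatorname{tr}A_p^2,\dots,\operatorname{tr}A_p^N).$$
The *scaling* $p(x)\mapsto c^{2d}p(x/c)$ multiplies the stationary points by $c$ and the critical values by $c^{2d}$. It gives the coefficient of $x^\alpha$ the positive weight $2d-|\alpha|$. The components of $\Phi$ are homogeneous for these weights.

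### 4.1 Finiteness

We use the following theorem of Huh (2014). Let a hypersurface of degree $D$ in $\mathbb P^n$ have only isolated singularities, and let $a$ be a point of multiplicity $e$ on it. Then its total Milnor number is at most $(D-1)^n-(e-1)^{n-1}$, unless it is a cone with apex $a$.

**Proposition 4.1** *The map $\Phi$ is finite. In particular, only finitely many equivalence classes share any given spectrum.*

**Proof.** By weighted homogeneity it suffices to show that $\Phi(p)=0$ implies $p=h$. If $\Phi(p)=0$, all stationary points lie on $\{p=0\}$. The projective closure of this hypersurface is smooth at infinity, so its singularities are isolated and its total Milnor number is $N$. By Huh's theorem it is a cone whose apex is a stationary point $a$. Thus $p(x+a)=h(x)$, and $p\in\mathcal P$ forces $a=0$. □

### 4.2 Degenerations of codimension one

**Lemma 4.2** *Outside an algebraic subset of codimension at least two, every $p\in\mathcal P$ is of one of the following types:*

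*(a) there are $N$ stationary points, with distinct values;*

*(b) there are $N$ stationary points, and exactly one pair of them has equal values;*

*(c) there are $N-1$ stationary points, with distinct values.*

*Type (a) is generic.*

**Proof.** The types are constructible sets. It therefore suffices to consider a general point $p$ of an irreducible subvariety $Y\subseteq\mathcal P$ of codimension at most one. Near $p$ in $Y$, the distinct stationary points vary holomorphically. The ranks of their Hessians and the coincidences among their values are constant.

By (2), the tangent space of $Y$ is annihilated by the functionals
$$
\begin{aligned}
&w\mapsto w(a)-w(b) &&\text{for stationary points } a\ne b \text{ with } p(a)=p(b),\\
&w\mapsto\partial_\xi w(a) &&\text{for a stationary point } a \text{ and } 0\ne\xi\in\ker H(a).
\end{aligned}\tag{3}
$$
These functionals also annihilate each $\partial_ip$. By (1), they span a space of functionals on $\Pi_m$ of dimension at most $\operatorname{codim}Y$.

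Any two of them are supported on a scheme of length at most four, on which $\Pi_3$ interpolates arbitrary data. So they are nonzero, and they are independent unless they come from the same pair of points, or from the same point and direction. If $Y=\mathcal P$, none of them occurs and $p$ is of type (a). If $Y$ is a hypersurface, then either $p$ is of type (a) or (b), or its distinct stationary points have distinct values and exactly one of them is degenerate, with $\ker H(a)=\mathbb C\xi$.

It remains to show that $\mu(a)=2$ in the last case. Otherwise the third derivative of $p$ at $a$ satisfies $p'''(\xi,\xi,\xi)=0$. Hence $p'''(\xi,\xi,\cdot)=\zeta^TH(a)$ for some vector $\zeta$. Differentiate $H(a)\xi=0$ along $Y$ and multiply by $\xi^T$. With (2) this gives
$$\partial_\xi^2w(a)-\partial_\zeta w(a)=0$$
for every tangent vector $w$. This functional also annihilates each $\partial_ip$, and it is independent of $w\mapsto\partial_\xi w(a)$. That contradicts $\operatorname{codim}Y=1$. □

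Next we use the global residue $\operatorname{Res}:\mathbb C[x]/I_p\to\mathbb C$, see Griffiths and Harris (1978, Chapter 5). The pairing $(f,g)\mapsto\operatorname{Res}(fg)$ is nondegenerate. If all stationary points are simple, then $\operatorname{Res}f=\sum_af(a)/\det H(a)$. By the Euler-Jacobi theorem, $\operatorname{Res}f=0$ whenever $\deg f<n(m-1)$. Since $n\ge2$ and $m\ge3$, the residue vanishes on $W$. This is the step that fails in one variable.

**Proposition 4.3** *The derivative of $\Phi$ is injective outside an algebraic subset of codimension at least two.*

**Proof.** By (2), the derivative of $\operatorname{tr}A_p^k$ in the direction $w$ is
$$k\sum_a\mu(a)p(a)^{k-1}w(a)$$
when the stationary points are simple. By continuity the formula holds for all $p$. Let $w\in W$ be in the kernel of the derivative of $\Phi$. The Vandermonde determinant shows that
$$\sum_{a:\,p(a)=v}\mu(a)w(a)=0\qquad\text{for every critical value } v.$$

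For type (a), this gives $w\in I_p$, so $w=0$ by (1).

For type (c), the class of $w$ lies in the nilradical of $\mathbb C[x]/I_p$, which is an ideal of dimension one. Each product $gw$ is then a scalar multiple of $w$ modulo $I_p$. Hence $\operatorname{Res}(gw)=0$ for all $g$, and again $w=0$.

For type (b), let $a,b$ be the pair with equal values. Then $w(a)=-w(b)$, and $w$ vanishes at the other stationary points. Since $\operatorname{Res}w=0$, either $w=0$ or
$$\det H(a)=\det H(b). \tag{4}$$

We show that (4) occurs only in codimension at least two. Consider the triples $(p,a,b)$ with $p\in h+\Pi_m$, $a\neq b$, $\nabla p(a)=\nabla p(b)=0$ and $p(a)=p(b)$. For fixed $a,b$ these are $2n+1$ independent affine conditions on $p$, because cubics interpolate arbitrary values and gradients at two points. The triples therefore form an irreducible variety of dimension $\dim\Pi_m-1$. Equation (4) does not hold on all of it, as is seen from
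$$p=h-d\,x_1^2+(x_1+2)(x_2^2+\dots+x_n^2),\qquad a=-b=(1,0,\dots,0).$$
So the polynomials having a pair that satisfies (4) form a set of codimension at least two in $h+\Pi_m$. This set is invariant under translation, so it also has codimension at least two in $\mathcal P$. □

### 4.3 Uniqueness

**Theorem 4.4** *Let $n,d\ge2$. For generic $p\in h+\Pi_m$, every $\tilde p\in h+\Pi_m$ with the same spectrum is equivalent to $p$. Thus $\tau\le N$.*

**Proof.** Let $\Gamma$ be an irreducible component of
$$\{(p,\tilde p)\in\mathcal P\times\mathcal P:\Phi(p)=\Phi(\tilde p)\}$$
that dominates the first factor. Only such components lie over a generic $p$. By Proposition 4.1 both projections of $\Gamma$ are finite. So $\dim\Gamma=M$, and both projections are surjective.

We first show that $\Gamma$ is a graph. Let $E$ be the exceptional set of Proposition 4.3 and put $U=\mathcal P\setminus\Phi^{-1}(\Phi(E))$. Since $\Phi$ is finite, the complement of $U$ is algebraic of codimension at least two. Hence $U$ is simply connected.

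Let $(p,\tilde p)\in\Gamma$ with $p\in U$. Then $\Phi$ embeds neighbourhoods of $p$ and of $\tilde p$ as $M$-dimensional submanifolds of $\mathbb C^N$. Their intersection has dimension $M$ at $\Phi(p)$, so they coincide near that point. Thus $\Gamma$ is locally the graph of a biholomorphic map.

It follows that the part of $\Gamma$ over $U$ is a finite covering of $U$. It is connected because $\Gamma$ is irreducible, so it has one sheet. A finite birational morphism onto an affine space is an isomorphism. Therefore $\Gamma$ is the graph of a polynomial map $\psi:\mathcal P\to\mathcal P$. The scalings form a connected group, so they preserve $\Gamma$, and $\psi$ commutes with them.

Now consider
$$X=\{(p,a)\in\mathcal P\times\mathbb C^n:\nabla p(a)=0\}.$$
The equations can be solved for the coefficients of the linear terms of $p$. Hence $X$ is an affine space, whose coordinates are $a$ and the remaining coefficients.

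For $p$ of type (a), let $\eta(p,a)$ be the unique stationary point of $\psi(p)$ with value $p(a)$. The map $\eta$ is rational. It is also locally bounded on all of $X$, since bounded sets in $\mathcal P$ have bounded stationary points. Therefore $\eta$ is polynomial. It has weight one under scaling, and the only coordinates of weight one are the entries of $a$ and the coefficients of the terms of degree $m$. Consequently
$$\eta(p,a)=Ca+b(p)$$
for a constant matrix $C$. By (1), the stationary points of $\psi(p)$ do not lie in a hyperplane, so $C$ is invertible.

Fix a generic $p$ and put $g(x)=\psi(p)(Cx+b(p))$. This polynomial has degree $2d$ and the same stationary points as $p$, with the same value at each. By (1), $\nabla g=\Lambda\nabla p$ for some constant matrix $\Lambda$.

The leading terms of $\partial_i\partial_jg=\partial_j\partial_ig$ give $\Lambda_{ij}x_j^{m-1}=\Lambda_{ji}x_i^{m-1}$, so $\Lambda$ is diagonal. The same identity then reads $(\Lambda_{ii}-\Lambda_{jj})\partial_i\partial_jp=0$. Since $p$ is generic, $\Lambda$ is scalar. Thus $g=\gamma p+\delta$ for constants $\gamma,\delta$, and comparing two different critical values gives $g=p$. So $\psi(p)$ is equivalent to $p$. □

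## 5 A part of the spectrum

We begin with the lower bound.

**Proposition 5.1** *For all $n,d\ge2$ we have $\tau\ge M+1$.*

**Proof.** The Lyashko-Looijenga degree $(2d)^{2d-2}$ exceeds $2d$. So there are monic polynomials $f,\tilde f$ of degree $2d$, without a term $x^m$ and with the same $m$ distinct critical values, such that $\tilde f(x)\ne f(\omega x)$ whenever $\omega^{2d}=1$. The polynomials $p=\sum_if(x_i)$ and $\tilde p=\sum_i\tilde f(x_i)$ are then inequivalent. Index their grids so that corresponding points have equal values.

By (2), the $M$ critical values indexed by $S_0$ are local coordinates on $\mathcal P$, both near $p$ and near $\tilde p$. Every polynomial near $p$ therefore shares these $M$ values with a polynomial near $\tilde p$. The values are generically distinct. The two polynomials are inequivalent if the neighbourhoods are small, since $G$ is finite. □

The covering argument of Section 4 depended on Proposition 4.1, which uses the whole spectrum. For a part of the spectrum we use interpolation instead.

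Let $P$ be the element of $\mathcal P$ with indeterminate coefficients. Let $K$ be the field they generate over $\mathbb C$, and let $\bar K$ be its algebraic closure. Write $a_1,\dots,a_N\in\bar K^n$ for the stationary points of $P$ and put $v_j=P(a_j)$. These values are distinct. When working with $P$, we take $W$, $\Pi_k$ and $V_k$ over $\bar K$.

**Lemma 5.2** *Every permutation of $a_1,\dots,a_N$ is induced by an automorphism of $\bar K$ over $K$. Consequently, restriction of $V_k$ to any $N_k$ of these points is bijective.*

**Proof.** The Galois group is the monodromy group of $X\to\mathcal P$, see Harris (1979). It is transitive because $X$ is irreducible. Since $\mathcal P$ is simply connected, it is generated by loops around general points of the branch locus. By Lemma 4.2, these act trivially or as transpositions. A transitive group generated by transpositions is the symmetric group. Finally, restriction of $V_k$ is bijective for some set of $N_k$ points, and hence for all such sets. □

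Let $S\subseteq\{1,\dots,N\}$ have $M$ elements. By Lemma 5.2 there are unique linear functionals $\ell_j:\bar K^S\to\bar K$ with
$$\ell_j\big((g(a_i))_{i\in S}\big)=g(a_j)\qquad\text{for all }g\in\Pi_m .$$
Put $v_S=(v_i)_{i\in S}$. For every $j$ and every derivation $\theta$ of $\bar K$ over $\mathbb C$,
$$v_j=\ell_j(v_S),\qquad \theta v_j=\ell_j(\theta v_S). \tag{5}$$
The first identity holds because $P-\frac1{2d}\sum_ix_i\partial_iP$ belongs to $\Pi_m$. The second holds because $\theta v_j=(\theta P)(a_j)$, where $\theta$ acts on the coefficients of $P$.

The polynomial $\theta P$ can be any element of $W$, so $\theta v_S$ can be any vector in $\bar K^S$. In particular, the entries of $v_S$ are algebraically independent over $\mathbb C$.

By Definition 3.1 and Theorem 4.4, a Zariski dense set of polynomials in $\mathcal P$ have a partner sharing at least $\tau-1$, but fewer than $N$, distinct eigenvalues. This is a constructible condition on pairs. Hence $P$ has such a partner $\tilde P$ in $\mathcal P$, with coefficients in $\bar K$. Let $T$ be the set of indices $j$ for which $v_j$ is a critical value of $\tilde P$, and put $t=|T|$. Then
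$$M\le\tau-1\le t<N. \tag{6}$$

Choose $S\subseteq T$. The entries of $v_S$ are algebraic over the field generated by the $M$ coefficients of $\tilde P$, so these coefficients are algebraically independent. An automorphism of $\bar K$ over $\mathbb C$ therefore carries $P$ to $\tilde P$, and everything proved for $P$ also holds for $\tilde P$.

Mark the objects belonging to $\tilde P$ by tildes, and number them so that $\tilde v_j=v_j$ for $j\in T$. The second identity in (5) gives
$$\tilde\ell_j=\ell_j\qquad(j\in T). \tag{7}$$
Let
$$L=\{(g(a_i))_{i\in S}:g\in\Pi_1\},\qquad \tilde L=\{(g(\tilde a_i))_{i\in S}:g\in\Pi_1\}.$$
Vectors in $\bar K^S$ are multiplied entrywise. The next lemma recovers $T$ from $\tilde L$.

**Lemma 5.3** *An index $j$ belongs to $T$ if and only if $\ell_j(u^k)=\ell_j(u)^k$ for all $u\in\tilde L$ and all $k\le m$.*

**Proof.** Necessity follows from (7). Conversely, consider the functional $g\mapsto\ell_j((g(\tilde a_i))_{i\in S})$ on $\Pi_m$. It maps $1$ to $1$, so on $\Pi_1$ it is evaluation at some point $y$. By the hypothesis it is evaluation at $y$ on all $m$-th powers of elements of $\Pi_1$. These powers span $\Pi_m$.

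The functional annihilates the partial derivatives of $\tilde P$, so $y=\tilde a_l$ for some $l$. Thus $\ell_j=\tilde\ell_l$. The first identity in (5) now gives $v_j=\tilde v_l$. □

**Theorem 5.4** *For all $n,d\ge2$ we have $t<N_{2m}$, and hence*
$$M+1\le\tau\le N_{2m}\le\binom{n+4d-2}{n}.$$

**Proof.** For any vector $u$, the function $j\mapsto\ell_j(u)$ belongs to $V_m$. So for $u\in\tilde L$ and $1\le k\le m$, the function
$$j\mapsto\ell_j(u^k)-\ell_j(u)\ell_j(u^{k-1})$$
belongs to $V_{2m}$ and vanishes on $T$. If $t\ge N_{2m}$, it vanishes everywhere by Lemma 5.2. Lemma 5.3 then gives $t=N$, contrary to (6). Therefore $\tau\le t+1\le N_{2m}$. □

## 6 An asymptotically sharp bound

In this section $d$ is fixed and $n$ is sufficiently large. Implied constants depend only on $d$. Put
$$s=\lfloor\sqrt n/m\rfloor .$$
For $S\subseteq R\subseteq\{1,\dots,N\}$, let $\mathcal U(R)$ be the set of tuples $(u_1,\dots,u_s)\in(\bar K^S)^s$ such that
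$$\ell_j\big(\phi(u_1,\dots,u_s)\big)=\phi\big(\ell_j(u_1),\dots,\ell_j(u_s)\big) \tag{8}$$
for all $j\in R$ and all polynomials $\phi(y_1,\dots,y_s)$ of degree at most $m$. This set contains the linear space $L^s=L\times\dots\times L$.

We shall show that $L^s$ is an irreducible component of $\mathcal U(R)$ once $R$ is slightly larger than $S$. A partner $\tilde P$ then gives another component. If $T$ is much larger than $R$, that component has more Galois conjugates than Bézout's inequality allows. Using only $s$ of the $n$ coordinates keeps the Bézout bound small enough for this comparison.

### 6.1 A rank estimate on the cube

Let $I$ range over the $m$-element subsets of $\{1,\dots,n-1\}$. Their number is $M_0=\binom{n-1}{m}$, and $M-M_0=O(M/n)$. Write $x^I=\prod_{i\in I}x_i$, and let $1_I\in\mathbb C^n$ be the indicator vector of $I$.

Choose a linear map $u=(u_1,\dots,u_s):\mathbb C^n\to\mathbb C^s$ with $u_1=x_1+\dots+x_n$ and with the other components generic. Put $c_I=u(1_I)$. For any $s$ pairwise disjoint sets $I$, the vectors $c_I$ form a basis of $\mathbb C^s$.

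Let $\mathcal Z_0$ be the space of polynomials $z=\sum_Iz_Ix^I$ with coefficients $z_I\in\mathbb C^s$. With a dot denoting the product in the symmetric algebra of $\mathbb C^s$, put
$$F_z(x)=\sum_I(c_I\cdot z_I)\,x^I\ \in\ \operatorname{Sym}^2\mathbb C^s .$$

**Lemma 6.1** *Let $\mathcal Z\subseteq\mathcal Z_0$ be a subspace of dimension $\kappa>0$. There is a point $x\in\{0,1\}^{n-1}$ at which the linear map $z\mapsto F_z(x)$ has rank at least $s\kappa/(4M_0)$ on $\mathcal Z$.*

**Proof.** Order the monomials lexicographically. Let $Z_I\subseteq\mathbb C^s$ be the space of coefficients $z_I$ of those $z\in\mathcal Z$ that contain no monomial larger than $x^I$. Then $\sum_I\dim Z_I=\kappa$.

Choose a maximal family of pairwise disjoint sets $I_1,\dots,I_\rho$, with vectors $w_i\in Z_{I_i}$, such that the products $c_{I_i}\cdot w_i$ are linearly independent. We claim that $\rho\ge s\kappa/(4M_0)$.

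Suppose not. Each index lies in $mM_0/(n-1)$ of the sets $I$. The sets meeting $I_1\cup\dots\cup I_\rho$ therefore contribute at most
$$s\cdot\rho m\cdot\frac{mM_0}{n-1}<\frac{s^2m^2\kappa}{4(n-1)}\le\frac\kappa2$$
to $\sum_I\dim Z_I$. Also $\kappa\le sM_0$ gives $\rho<s^2/4$, so at least $ms$ indices are unused. By averaging, there are pairwise disjoint $m$-element sets $J_1,\dots,J_s$ of unused indices with
$$\sum_{k=1}^s\dim Z_{J_k}\ge\frac{s\kappa}{2M_0}.$$

Use the basis $y_k=c_{J_k}$ as the variables of the symmetric algebra. In each $Z_{J_k}$ choose a basis with distinct leading variables, and multiply its elements by $y_k$. A monomial $y_ky_l$ is the leading monomial of at most two of the resulting products. They therefore span a space of dimension at least $s\kappa/(4M_0)>\rho$. One of them extends the chosen family, contradicting maximality. This proves the claim.

Now take $z^{(i)}\in\mathcal Z$ with leading term $w_ix^{I_i}$. The exterior product
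$$F_{z^{(1)}}(x)\wedge\dots\wedge F_{z^{(\rho)}}(x)$$
is homogeneous of degree $m\rho$ in $x$. Its leading monomial is $x^{I_1}\cdots x^{I_\rho}$, which is squarefree. Replacing $x_i^2$ by $x_i$ lowers the degree, so this term survives in the multilinear reduction. Hence the exterior product is nonzero at some point of $\{0,1\}^{n-1}$. □

### 6.2 Rigidity of the linear functions

**Proposition 6.2** *There is an integer $r=O(Mn^{-1/2}\log n)$ such that $L^s$ is an irreducible component of $\mathcal U(R)$ for all $S\subseteq R$ with $|S|=M$ and $|R|=M+r$.*

**Proof.** Linearize (8) at the point of $L^s$ given by the map $u$ of Section 6.1. Identify $\bar K^S$ with $V_m$ by interpolation. For a function $f$ on the stationary points, let $\varepsilon_j(f)=f(a_j)-\ell_j(f|_S)$ be its interpolation error at $a_j$. The linearized equations for $z=(z_1,\dots,z_s)\in V_m^s$ are
$$\varepsilon_j\Big(\sum_{k=1}^s(\partial_k\phi)(u)\,z_k\Big)=0\qquad(j\in R,\ \deg\phi\le m). \tag{9}$$
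Their solutions include $V_1^s$. If there are no other solutions, then $\mathcal U(R)$ has the same local dimension as $L^s$, which is therefore a component.

By Lemma 5.2, the rank of (9) depends only on $|R|$. It is at least the rank obtained at any complex polynomial with simple stationary points, provided interpolation on $S$ is uniquely solvable there. Translation does not affect the system. We may therefore work on the grid $\{0,\dots,m-1\}^n$, which is the set of stationary points of a dominated polynomial, and take $S=S_0$. We construct $R$ in three steps.

(i) *If $R$ is the whole grid, the solution space is $V_1^s$.* In this case (9) says that $\sum_k(\partial_k\phi)(u)z_k\in V_m$ for all $\phi$.

The graded algebra $\bigoplus_eV_e/V_{e-1}$ is $\mathbb C[x]/(x_1^m,\dots,x_n^m)$. In it, multiplication by $u_1$ is injective in degree $e$ whenever $2e<n(m-1)$, see Stanley (1980) and Watanabe (1987). For large $n$ this covers all $e\le m$. So if $f\in V_e\setminus V_{e-1}$ with $2\le e\le m$, then $u_1^{m+1-e}f\notin V_m$. It follows that
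$$u_1^if\in V_m\ \text{ for all } 0\le i\le m-1\quad\Longrightarrow\quad f\in V_1 .$$

Taking $\phi=y_1^{i+1}$ shows that $z_1\in V_1$. Taking $\phi=y_1^iy_k$ for $k\ge2$ then shows that $u_1^iz_k\in V_m$, since the other term $iu_1^{i-1}u_kz_1$ has degree at most $m$. Thus $z_k\in V_1$.

(ii) *A few points exclude all nonzero solutions in $\mathcal Z_0$.* The only point of $S_0$ at which $x^I$ is nonzero is $1_I$. Hence $(u_k-u_k(1_I))x^I$ vanishes on $S_0$, and it is the interpolation error of $u_kx^I$. For $z\in\mathcal Z_0$, the equations (9) with $\phi=y_ky_l$ at a grid point $x$ therefore combine into
$$u(x)\cdot z(x)=F_z(x)\qquad\text{in }\operatorname{Sym}^2\mathbb C^s . \tag{10}$$

Let $x\in\{0,1\}^{n-1}\times\{0\}$, and let $e_n$ be the last unit vector. Impose (10) at both $x$ and $x+e_n$. Neither $z$ nor $F_z$ depends on $x_n$, so subtraction gives $u(e_n)\cdot z(x)=0$. Since $u(e_n)\neq0$, we get $z(x)=0$, and then $F_z(x)=0$.

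Apply Lemma 6.1 to the space of solutions in $\mathcal Z_0$ for the current set $R$. Adding two suitable points to $R$ multiplies its dimension by at most $1-s/(4M_0)$. Start from $R=S_0$, where this dimension is $sM_0$. After adding at most
$$r_1=2\left\lceil\frac{4M_0}{s}\log(sM_0)\right\rceil$$
points, no nonzero solution in $\mathcal Z_0$ remains.

(iii) *A few more points exclude the rest.* The full solution space now meets $\mathcal Z_0$ trivially, so its dimension is at most $r_2=s(M-M_0)$. By (i), as long as it differs from $V_1^s$, some further grid point lowers its dimension. After at most $r_2$ additions it equals $V_1^s$.

Take $r=r_1+r_2=O(Mn^{-1/2}\log n)$, and add arbitrary points if necessary to reach $|R|=M+r$. □

### 6.3 Counting conjugates

We use Bézout's inequality in the following form, see Heintz (1983). An algebraic subset of $\bar K^e$ defined by polynomials of degree at most $m$ has at most $m^e$ irreducible components.

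**Theorem 6.3** *For fixed $d\ge2$ and $n\to\infty$,*
$$M+1\le\tau(n,d)\le\Big(1+O\Big(\frac{\log n}{\sqrt n}\Big)\Big)M .$$
*In particular, $\tau(n,d)\sim n^{2d-1}/(2d-1)!$.*

**Proof.** Let $\tilde P$, $T$ and $t$ be as in Section 5, and let $r$ be as in Proposition 6.2. By (6) it suffices to bound $t$. We may assume that $k=t-M-r$ is positive. Choose $S\subseteq R\subseteq T$ with $|R|=M+r$.

By (7), the polynomials $P$ and $\tilde P$ define the same set $\mathcal U(R)$. Proposition 6.2, applied to $\tilde P$, shows that $\tilde L^s$ is one of its irreducible components.

For a component $\mathcal C$, let $T(\mathcal C)$ be the set of all $j\in\{1,\dots,N\}$ for which the equations (8) hold throughout $\mathcal C$. By (7) and Lemma 5.3,
$$T(\tilde L^s)=T .$$

Let $\pi$ be a permutation of $\{1,\dots,N\}$ that fixes $R$ pointwise. By Lemma 5.2 it is induced by an automorphism $\gamma$ of $\bar K$ over $K$. This automorphism carries the coefficients of $\ell_j$ to those of $\ell_{\pi(j)}$. It therefore permutes the components of $\mathcal U(R)$, and $T(\gamma\mathcal C)=\pi(T(\mathcal C))$.

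Consequently every $t$-element set containing $R$ is of the form $T(\mathcal C)$. Bézout's inequality gives
$$\binom{N-M-r}{k}\le m^{sM}. \tag{11}$$

By Theorem 5.4, both $k$ and $M+r$ are $O(n^{2m})$, whereas $N=m^n$. For large $n$ the left side of (11) is therefore at least
$$\Big(\frac{N-M-r}{k}\Big)^k\ge m^{nk/2}.$$
Hence $k\le2sM/n\le M/\sqrt n$, and $\tau\le t+1\le M+r+M/\sqrt n+1$. □

## 7 Consequences for real polynomials

**Corollary 7.1** *Let $n,d\ge2$, and let $p$ be a generic real polynomial in $h+\Pi_m$.*

*(i) If a real $\tilde p\in h+\Pi_m$ shares $\tau(n,d)$ distinct critical values with $p$, then $\tilde p(x)=p(Cx+b)$ for a signed permutation matrix $C$ and a real vector $b$. In particular, $p$ and $\tilde p$ have the same global minimum.*

*(ii) Given at most $M-1$ non-global local minimizers of $p$, there are real polynomials in $h+\Pi_m$, arbitrarily close to $p$, with the same values at the corresponding local minimizers and a different global minimum.*

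**Proof.** After real translations we may assume that $p,\tilde p\in\mathcal P$. For (i), we have $\tilde p=p\circ C$ with $C\in G$. Complex conjugation gives $\tilde p=p\circ\bar C$. The finite group $G$ acts faithfully on $W$, so a generic $p$ has trivial stabilizer. Hence $C=\bar C$.

For (ii), add the global minimizer to the given points. By (2) and Lemma 5.2, the values at these at most $M$ real stationary points have independent differentials. The global minimum can therefore be varied while the other values stay fixed. The stationary points are nondegenerate and have distinct values, so a small perturbation preserves the local minimizers and which of them is global. □

A nonempty open set of real dominated polynomials has $d^n$ local minimizers, as one sees by perturbing the grid polynomial of Section 6.2. For fixed $d$ and large $n$ this number exceeds $\tau$. For generic members of this set, the values at any $(1+o(1))M$ local minimizers, for instance the highest ones, determine the global minimum.

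Table 1 lists the bounds of Theorem 5.4 in three cases. The second row has the dimensions of the worked example of Bleylevens et al. (2007).

**Table 1.** Number of eigenvalues needed to determine a generic dominated polynomial.

| $n$ | Degree $2d$ | Matrix size $N$ | Lower bound $M+1$ | Upper bound $N_{2m}$ |
|---:|---:|---:|---:|---:|
| 2 | 4 | 9 | 9 | 9 |
| 4 | 8 | 2401 | 327 | 1746 |
| 20 | 4 | 3486784401 | 1752 | 195000 |

## 8 Conclusions and Discussion

For $n,d\ge2$, the eigenvalues of $A_p$ determine a generic dominated polynomial up to equivalence, and hence determine its stationary points up to the same symmetries. For fixed degree, the number of eigenvalues needed is asymptotic to the number of parameters, and it does not matter which eigenvalues are given.

Three questions remain open.

First, we have found $\tau$ exactly only for $n=d=2$, where it equals $M+1$. It is natural to ask whether $\tau=M+1$ always. For fixed $n$ and growing $d$, our results give only $\tau=O(M)$.

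Second, the theorems concern uniqueness. They give no efficient reconstruction algorithm and no bound on sensitivity to errors in the eigenvalues. Both would be needed before eigenvalues at the edge of the spectrum, which iterative solvers find most readily, could be used to infer interior ones.

Third, Example 1 shows that inequivalent polynomials with the same spectrum exist for every $n$, and Proposition 4.1 shows that each spectrum belongs to finitely many classes. We have not classified these exceptional polynomials.
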